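# Dynamic Pruning in Multisplitting: *A Parity Law for the Surviving Partition Candidates*

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic programming algorithm for optimal multisplitting keeps, for each arity $k$, a list of candidates for the last cut point. Elomaa and Rousu shorten these lists with a constant-time test, which later reappeared in changepoint detection as SNIP. We ask how much the test removes when the attribute is irrelevant, that is, when the $n$ class labels are independent and identically distributed. Tests of this kind are usually thought to achieve little on such data.

The answer depends on the parity of $k$. For a family of impurity functions that includes entropy and the Gini index, each odd arity needs only $n(\log n)^{O(1)}$ candidate evaluations, while each even arity needs $n^2/(\log n)^{O(1)}$. For entropy with $m$ classes we determine the exponent: each even arity $k\ge4$ needs $n^2/(\log n)^{(m+3)/2+o(1)}$ evaluations. Arity two is hardly pruned at all, so asymptotically it accounts for all the work. The law extends to attributes whose class distribution changes in steps, and each step exchanges the roles of odd and even.

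**Keywords:** numerical attributes, optimal partitions, dynamic programming, pruning, average-case analysis

## 1. Introduction

A numerical value range can be split optimally into at most $K$ intervals by dynamic programming (Fulton et al., 1995; Elomaa and Rousu, 1999). The algorithm has one *layer* for each arity $k$, and a layer examines quadratically many pairs of cut points. Restricting attention to boundary points (Fayyad and Irani, 1992) or segment borders (Elomaa and Rousu, 2003) saves only a constant factor on noisy data.

Elomaa and Rousu (2004) added a test that deletes candidates during the search without losing the optimum. It saved about half of the evaluations in their experiments, although it does not improve the worst-case bound. Maidstone et al. (2017) later introduced the same test for changepoint detection under the name SNIP. We know of no average-case analysis of it.

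The closest result concerns PELT, the corresponding test for penalized partitioning. Killick et al. (2012) prove that its expected cost is linear when the number of true changes grows linearly with the sample. When changes are few, inequality tests are regarded as ineffective, which has motivated stronger functional and geometric rules (Rigaill, 2015; Romano et al., 2026). For a single cut point, geometric pruning is known to keep polylogarithmically many candidates on noise (Pishchagina et al., 2023).

This paper analyzes the original test, in every layer, on data with no change at all. The following bounds hold with probability tending to one.

| Layer | Candidate evaluations | Impurity function |
|---|---|---|
| $k=2$ | a $1-o(1)$ fraction of the unpruned number | any regular one, e.g., entropy or Gini |
| odd $k\ge3$ | at most $n(\log n)^{C}$ | any regular one |
| even $k\ge4$ | at least $n^2/(\log n)^{C}$ | any regular one |
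| even $k\ge4$ | $n^2/(\log n)^{(m+3)/2+o(1)}$ | entropy |

The reason is that on noise cut points are useful in pairs. Two of them can enclose a short, unusually skewed interval and gain about $\log n$. A single one gains only about $\log\log n$. The test in layer $k$ compares partitions with $k-2$ cut points. If $k$ is odd, one of these is nearly idle, and moving it to a modest fluctuation at the end of the scanned data is enough to delete a candidate. If $k$ is even, all of them are in use, and the candidate survives until a near-record fluctuation arrives.

The sizes of the one-cut and two-cut fluctuations are classical (Darling and Erdős, 1956; Erdős and Rényi, 1970; Siegmund and Venkatraman, 1995; Kabluchko and Wang, 2014). We also borrow the method of mixtures (Robbins, 1970) and the calibration of interval statistics by length (Dümbgen and Spokoiny, 2001). Our estimates for a single interval are variants of known ones, proved here in the form that we need. The contribution is the analysis of the pruning.

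Section 2 describes the algorithm and the sample model. Section 3 proves the parity law, and Section 4 determines the exponent for entropy. Relevant attributes are treated in Section 5, and Section 6 concludes.

## 2. The pruned search on a random sample

The sample has $n$ examples with distinct attribute values. In sorted order their class labels are $Y_1,\dots,Y_n\in\{1,\dots,m\}$, where $m\ge2$. The interval $(a,b]$ consists of examples $a+1,\dots,b$, and $q_{ab}$ is its relative class distribution. Its cost is $\mathrm{cost}(a,b)=(b-a)\,Imp(q_{ab})$. Empty intervals cost nothing.

### 2.1. Layers and lifetimes

Let $P[i,k]$ be the least cost of a partition of $(0,i]$ into at most $k$ intervals. Layer $k$ computes it by minimizing $P[j,k-1]+\mathrm{cost}(j,i)$ over the candidates $j$. Candidate $j$ is deleted from the layer at the first $i>j$ such that

$$P[i,k-1]\le P[j,k-1]+\mathrm{cost}(j,i).\tag{1}$$

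This preserves the optimal costs (Elomaa and Rousu, 2004, Theorem 8). The *lifetime* $\tau_j$ is $i-j$ for this $i$, or $n-j$ if there is none. We write $W_k$ for the number of pairs $(j,i)$ evaluated in layer $k$. With maximum arity $K$, layers $2,\dots,K-1$ are run for all $i$, and layer $K$ only for $i=n$.

The algorithm can be run on *bins*, using all cut points. It can also be run on *segments*, using only the end points and the *borders* $t$, at which $Y_t\ne Y_{t+1}$. For concave $Imp$ an optimal partition can be chosen on borders (Elomaa and Rousu, 2003), so $P[i,k]$ at a border is the same in both versions. All our results hold for both. We write $N$ for the number of bins or segments. An unpruned layer makes $(1+o(1))N^2/2$ evaluations, and a pruned one makes $W_k\le\sum_j\tau_j$.

### 2.2. Irrelevant attributes and regular impurities

Until Section 5 the labels are independent, with a common distribution $p$ whose least coordinate $p_{\min}$ is positive.

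*Definition 1.* An impurity function is *regular* if it is strictly concave on the simplex, is three times continuously differentiable in its interior, and satisfies $|Imp(q)-Imp(q')|=O(\eta\log(1/\eta))$ for $|q-q'|\le\eta\le1/2$.

Entropy and the Gini index are regular. The results therefore cover Average Class Entropy, Information Gain, and Gini Index.

Logarithms are natural, and

$$L=\log n,\qquad\lambda=\log L,\qquad d=m-1.$$

The parameters $p$, $Imp$, and $k$ are fixed, and $n$ is large. The positive constants $C$ and $c$ may depend on the parameters and may change from line to line. "Whp" means with probability tending to one.

By Hoeffding's inequality, whp a fraction at least $c$ of any $\sqrt n$ or more consecutive cut points are borders. Hence $N=\Theta(n)$. Moreover, if $T\ge\sqrt n$ and all but $o(n)$ of some $\Theta(n)$ consecutive candidates have lifetime at least $T$ on bins, then $W_k\ge cnT$ in both versions.

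## 3. Odd layers are nearly linear and even layers nearly quadratic

### 3.1. Proof setting

Put $D(q)=Imp(p)+\nabla Imp(p)\cdot(q-p)-Imp(q)$. This function is strictly convex, and $0\le D(q)\le C|q-p|^2$. The relative entropy satisfies

$$KL(q\|q')\ge|q-q'|^2/2,\qquad KL(q\|p)\le C|q-p|^2 .$$

So $\inf_{q\neq p}KL(q\|p)/D(q)$ is positive and finite. Scaling $Imp$ does not affect the algorithm, and we scale it so that this infimum is 1. For entropy, $D(q)=KL(q\|p)$.

The *gain* of an interval is $g(a,b)=(b-a)D(q_{ab})$, and that of a partition is the sum over its intervals. With $\Lambda_q(a,b)=\prod_{a<t\le b}q(Y_t)/p(Y_t)$ we have

$$0\le g(a,b)\le\hat g(a,b):=(b-a)KL(q_{ab}\|p)=\max_q\log\Lambda_q(a,b).$$

For $a<t<b$, strict convexity gives

$$g(a,b)\le g(a,t)+g(t,b),\quad\text{with equality only if }q_{at}=q_{tb}.\tag{2}$$

Let $s=k-1$, and let $G_s(i)$ be the largest gain of a partition $0=t_0\le t_1\le\dots\le t_s=i$. Cost plus gain is additive over examples, so the test (1) is equivalent to

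$$G_s(i)\ge G_s(j)+g(j,i).\tag{3}$$

**Lemma 1.** *For $x\ge0$ and $1\le\ell_1\le\ell_2$,*

$$\Pr\Big\{\max_{\ell_1\le\ell\le\ell_2}\hat g(0,\ell)\ge x\Big\}\le C\log(2\ell_2/\ell_1)\,(1+x)^{d/2}e^{-x}.$$

**Proof:** It suffices to treat $x\ge1$ and $\ell_2=2\ell_1$. For any prior $\pi$, the mixture $M_\ell=\int\Lambda_q(0,\ell)\,d\pi(q)$ is a nonnegative martingale with mean one. It therefore reaches a level $y$ with probability at most $1/y$. We find a prior for which $\hat g(0,\ell)\ge x$ implies $M_\ell\ge cx^{-d/2}e^x$.

Let $C_0$ be a large constant. If $\ell_1\le C_0x$, take the Dirichlet$(1/2,\dots,1/2)$ prior. It satisfies $M_\ell\ge c\ell^{-d/2}e^{\hat g(0,\ell)}$ for every label sequence (Krichevsky and Trofimov, 1981).

Otherwise let $\pi$ be uniform on the $d$-dimensional ball of radius $3\sqrt{x/\ell_1}$ about $p$. All coordinates on this ball exceed $p_{\min}/2$. If $\hat g(0,\ell)\ge x$, choose $q^\circ$ on the line segment from $p$ to $q_{0\ell}$ with $\ell\,KL(q^\circ\|p)=x$. Since $q_{0\ell}-q^\circ$ is a nonnegative multiple of $q^\circ-p$,

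$$\log\Lambda_{q^\circ}(0,\ell)=x+\ell\,(q_{0\ell}-q^\circ)\cdot\log(q^\circ/p)\ge x .$$

The ball of radius $\ell_1^{-1/2}$ about $q^\circ$ lies in the support of $\pi$ and has mass $(9x)^{-d/2}$. The Hessian of $\log\Lambda_q$ is $O(\ell_1)$ there, so the average of $\log\Lambda_q$ over this ball is at least $x-C$. Jensen's inequality completes the proof. □

Suppose that $X_1,\dots,X_u$, with $u\le4$, are independent and nonnegative, and that $\Pr\{X_v\ge x\}\le a_v(1+x)^{d/2}e^{-x}$ for all $x\ge0$. If their sum is at least $x\ge u$, they dominate some nonnegative integers with sum $\lceil x\rceil-u$. A union bound over these integers gives

$$\Pr\{X_1+\dots+X_u\ge x\}\le Ca_1\cdots a_u(1+x)^{ud/2+u-1}e^{-x}.\tag{4}$$

For a cut point $t$ define

$$U_t=\max_{0\le a\le t}g(a,t),\qquad V_t=\max_{t\le b\le n}g(t,b),\qquad Z_t=U_t+V_t .$$

As $U_t$ and $V_t$ are independent, Lemma 1 and (4) yield

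$$\Pr\{Z_t\ge x\}\le CL^2(1+x)^{d+1}e^{-x}.\tag{5}$$

Consequently, whp

$$Z_t\le\log(t+1)+C\lambda\quad\text{for all }0\le t\le n.\tag{6}$$

The next lemma shows that gains of this order do occur. A *window* is any interval of the sample.

**Lemma 2.** *Whp, for all $x\ge0$, every window of length at least $L^Ce^x$ contains a nonempty interval of gain at least $x$ whose right end is a border.*

**Proof:** It suffices to treat integers $x\le L+1$. Put $y=x+C_1\lambda$ for a large constant $C_1$. We first find $\ell=O(L^3)$ and $q$ such that both $\ell D(q)$ and $\ell\,KL(q\|p)$ are $y+O(1)$.

If the infimum of $KL/D$ is attained at some $q\ne p$, take that $q$ and $\ell=\lceil y/D(q)\rceil$. Otherwise a minimizing sequence tends to $p$. In a limiting unit direction $v$, the two functions then have the same second derivative $2\sigma>0$ at $p$. Take $\ell=\lceil L^3\rceil$ and $q=p+v\sqrt{y/(\sigma\ell)}$, and apply Taylor's theorem.

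Round $q$ to a distribution $q'$ with denominator $\ell$. By regularity both quantities change by $O(\lambda)$, with a constant independent of $C_1$. Thus $\ell D(q')\ge x$ and $\ell\,KL(q'\|p)\le x+C\lambda$.

A block of $\ell$ labels has class distribution $q'$ with probability at least $(\ell+1)^{-m}e^{-\ell KL(q'\|p)}$ (Cover and Thomas, 1991). The next label differs from the last one with probability at least $p_{\min}$. Disjoint blocks of $\ell+1$ labels thus succeed independently, each with probability at least $L^{-C}e^{-x}$. For a large $C'$, a window of length $L^{C'}e^x$ fails with probability at most $n^{-3}$. A union bound over windows and $x$ finishes the proof. □

Let $B_r(j)$ be the largest total gain of $r$ disjoint, possibly empty, intervals in $(0,j]$. Applying Lemma 2 to $r$ disjoint windows shows that whp

$$G_{2r+1}(j)\ge B_r(j)\ge r\log j-C\lambda\quad\text{for all }1\le j\le n.\tag{7}$$

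For the opposite bound, call $t_0,t_2,\dots,t_{2r}$ the *anchors* of a partition. Each of the first $2r+1$ intervals is *attached* to its end point of even index. Hence

$$\sum_{u=1}^{2r+1}g(t_{u-1},t_u)\le Z_0+Z_{t_2}+\dots+Z_{t_{2r}}.\tag{8}$$

### 3.2. Odd layers

**Theorem 1.** *For every regular impurity function and every odd $k\ge3$, whp $W_k\le n(\log n)^C$.*

**Proof:** Write $s=2r+2$, and assume (6), (7), and the conclusion of Lemma 2. The last interval of a partition of $(0,j]$ gains at most $U_j$. By (8),

$$G_s(j)\le r\log j+U_j+C\lambda\le B_r(j)+U_j+C_2\lambda$$

for a constant $C_2$. Put $x=Z_j+C_2\lambda$.

Suppose that the window of length $\lceil L^Ce^x\rceil$ starting at $j$ fits in the sample. Then it contains an interval $(b,i]$ of gain at least $x$, where $i$ is a border. Cut $(0,i]$ at $b$ and at the ends of the $r$ intervals that attain $B_r(j)$. This uses $2r+1=s-1$ cut points, so

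$$G_s(i)\ge B_r(j)+x\ge G_s(j)+V_j\ge G_s(j)+g(j,i).$$

Candidate $j$ is therefore deleted at $i$ or earlier.

Whether or not the window fits, $\tau_j\le L^{C}\min\{n,e^{Z_j}\}$. By (5) the right-hand side has expectation $L^{O(1)}$. Summing over $j$ and applying Markov's inequality proves the claim. □

### 3.3. Even layers

To show that candidates survive, we first list the ways in which they can be deleted. Call a pair $a<j$ *tied* if $q_{aj}=q_{ji}$ for some $j<i\le n$.

**Lemma 3.** *If (3) holds for $1\le j<i$, then at least one of the following is true.*

(A) *Some partition $0=t_0\le\dots\le t_s=i$ with $t_{s-1}\ge j$ has gain at least $G_s(j)$.*

(B) *Some partition attaining $G_s(j)$ has $t_{s-1}=a<j$, where the pair $a<j$ is tied.*

**Proof:** Take a partition attaining $G_s(i)$, and put $a=t_{s-1}$. If $a\ge j$, then (A) holds. Otherwise let $y$ be the gain of its first $s-1$ intervals. Then

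$$G_s(i)=y+g(a,i)\le y+g(a,j)+g(j,i)\le G_s(j)+g(j,i).$$

By (3) both inequalities are equalities, and (B) follows from (2). □

**Lemma 4.** *Let the labels be independent, each taking class 1 with probability in $[c,1-c]$. A pair with $j-a=\ell$ is tied with probability at most $C\sqrt n\,\nu(\ell)/\ell$, where $\nu(\ell)$ is the number of divisors of $\ell$. These bounds sum to $O(\sqrt nL^2)$ over $\ell\le n$.*

**Proof:** The number of class 1 labels in an interval of length $\ell$ has a unimodal distribution with atoms at most $C/\sqrt\ell$.

Let $h$ be the reduced denominator of the proportion of class 1 in $(a,j]$. Then $h$ divides $\ell$, and the count is a multiple of $\ell/h$. By unimodality, a given $h$ occurs with probability at most $h/\ell+C/\sqrt\ell$.

A tie requires that $h$ divide $i-j$ and that the count in $(j,i]$ take one prescribed value. Given the labels up to $j$, this has probability at most $\sum_{v\le n/h}C/\sqrt{hv}\le C\sqrt n/h$, and also at most 1. Each divisor $h$ thus contributes at most $C\sqrt n/\ell+C/\sqrt\ell=O(\sqrt n/\ell)$. Finally, $\sum_{\ell\le n}\nu(\ell)/\ell\le(1+L)^2$. □

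**Theorem 2.** *For every regular impurity function, whp $W_2=(1-o(1))N^2/2$. For every even $k\ge4$, whp $W_k\ge n^2/(\log n)^C$.*

**Proof:** If $k=2$, then $t_{s-1}=0$, so only (B) with $a=0$ can occur. By Lemma 4 the expected number of deleted candidates is $O(\sqrt nL^2)$. Each deletion saves at most $n$ evaluations, which proves the first claim.

Now let $s=2r+1$ with $r\ge1$, assume (6) and (7), and consider $n/2\le j\le3n/4$. Then $G_s(j)\ge rL-C\lambda$. By (8), the first $2r-1$ intervals of any partition gain at most $(r-1)L+C\lambda$. In both cases of Lemma 3, the last two intervals therefore gain at least $L-C\lambda$ together.

In case (B) this gives $U_a+U_j\ge L-C\lambda$. So either $U_j\ge L/5$, or some $a$ tied with $j$ has $U_a\ge3L/4$. The variable $U_a$ depends on the labels up to $a$, and the tie on those after $a$. By (5) and Lemma 4, the probability of these events is at most

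$$L^C\big(n^{-1/5}+n^{-3/4}\sqrt n\big)=o(1).\tag{9}$$

Case (A) with $i\le j+T$ requires $Z_t\ge L-C\lambda$ for some $t\in[j,j+T]$. By (5) this has probability at most $L^C(T+1)/n$, which is $o(1)$ for $T=n/L^{C+1}$.

By Markov's inequality, whp all but $o(n)$ of these candidates have lifetime at least $T$. Hence $W_k\ge cnT$. □

## 4. The exact exponent for entropy

In this section $Imp$ is the entropy, so $g=\hat g$. We put $s=2r+1$ with $r\ge1$, and

$$\gamma=d/2+2=(m+3)/2.$$

Inside the scanned data, two cut points delimit one skewed interval. At its end they delimit two, because the end point is free. We show that the second interval is worth $\gamma\log\log n$, and that this advantage determines the lifetimes.

### 4.1. Upper bounds on gains

**Lemma 5.** *Let $\kappa$ exceed a suitable constant. Let the intervals $I$ and $J$ have gains at most $\kappa$, with $|J|\le|I|/\kappa^2$. If $I'$ arises from $I$ by appending or removing $J$ at one end, then $g(I')\ge g(I)-C$.*

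**Proof:** Assume that $J$ is nonempty, and let $q$ and $q_J$ be the class distributions of $I$ and $J$. Then $|q-p|\le\sqrt{2\kappa/|I|}\le\sqrt{2/\kappa}$. Thus $|\log(q/p)|\le C\sqrt{\kappa/|I|}$ and $KL(p\|q)\le C\kappa/|I|$. Also $|q_J-p|\le\sqrt{2\kappa/|J|}$. Hence

$$\log\Lambda_q(J)=|J|\,(q_J-p)\cdot\log(q/p)-|J|\,KL(p\|q)=O(1).$$

The claim follows from $g(I')\ge\log\Lambda_q(I')=g(I)\pm\log\Lambda_q(J)$. □

**Lemma 6.** *Fix $A,\varepsilon>0$. Whp the following hold throughout the sample, with $C$ independent of $A$ and $\varepsilon$.*

(i) *If $a<b$, then $g(a,b)\le\log\frac n{b-a}+C\lambda$.*

(ii) *If $a<t<b$, then $g(a,t)+g(t,b)\le\log\frac n{\min\{t-a,\,b-t\}}+C\lambda$.*

(iii) *If $a\le t\le y\le t'\le b$, then $g(a,t)+g(t,y)+g(y,t')+g(t',b)\le L+\log(t'-t+1)+C\lambda$.*

(iv) *If $b-a\ge n/L^A$, then $g(a,b)\le\log\frac b{b-a}+\varepsilon\lambda$.*

**Proof:** By (6), whp all gains are at most $\kappa=2L$. Put $\delta_u=\lceil2^u/\kappa^2\rceil$ for $1\le 2^u\le n$. By Lemma 5, moving an end of an interval of length at least $2^u$ by less than $\delta_u$ loses at most a constant.

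There are $O(\kappa^2n/2^u)$ multiples of $\delta_u$ in $[0,n]$. By (5), whp all of them, for all $u$, satisfy $Z_t\le\log(n/2^u)+C\lambda$. Choose $u$ so that the length in the denominator lies in $[2^u,2^{u+1})$. Rounding $a$ down to a multiple of $\delta_u$ proves (i), and rounding $t$ proves (ii).

In (iii), round $y$ towards the nearer of $t$ and $t'$. It becomes a point $t+v\delta_u$ or $t'-v\delta_u$ with $0\le v\le2\kappa^2$. For given $t$ and $t'$ there are $O(L^3)$ such points. For each of them, $U_t$, $g(t,y)$, $g(y,t')$, and $V_{t'}$ are independent. By (4), for a large $C$, their sum exceeds the bound in (iii) with probability at most $L^{-5}/(n(t'-t+1))$. These probabilities sum to $o(1)$.

For (iv), consider the $O(\lambda^2)$ possible pairs $(u,v)$ with $2^u\le b-a<2^{u+1}$ and $2^v\le b<2^{v+1}$. For each pair take the $O(\lambda^42^{v-u})$ multiples $t$ of $\lceil2^u/\lambda^4\rceil$ below $2^{v+1}$. By Lemma 1, whp all these points satisfy

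$$V_t\le\lambda^2\quad\text{and}\quad\max_{2^u\le\ell\le2^{u+2}}g(t,t+\ell)\le\log2^{v-u}+\varepsilon\lambda/2 .$$

By (i), also $g(a,b)\le\lambda^2$. Round $a$ down to such a point and apply Lemma 5 with $\kappa=\lambda^2$. □

### 4.2. Lower bounds on gains

**Lemma 7.** *Fix $A,\varepsilon>0$. Whp every window of length $w\ge n/L^A$ contains*

(a) *an interval of gain at least $\log w+(d/2-\varepsilon)\lambda$, and*

(b) *two adjacent intervals of total gain at least $\log w+(d+2-\varepsilon)\lambda$, the second ending at a border.*

**Proof:** We show that a fixed window of length $w\ge\sqrt n$ has each property with probability at least $c$, with a constant in place of $\varepsilon\lambda$. This suffices. Every window in the statement contains one of $O(L^A)$ dyadic intervals of at least a quarter of its length. Dividing each of these into $\lceil\lambda^2\rceil$ independent parts loses $O(\log\lambda)$ in the gain and reduces its failure probability to $e^{-c\lambda^2}$.

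*Alternative distributions.* Choose $\eta>0$ and a ball inside the simplex on which $q(1)\ge p(1)+2\eta$. Let $\pi$ be uniform on this ball. Let $h=\lfloor c_0L\rfloor$, with $c_0>0$ so small that $p_{\min}^{-h}\le n^{1/8}$. Let $H=\lceil n^\theta\rceil$, where the constant $0<\theta\le1/8$ is chosen below. Let $\pi'$ have density proportional to $|q-p|^{-d}$ on the shell $H^{-1/3}\le|q-p|\le H^{-1/4}$. This density is at most $C/(L|q-p|^d)$.

Consider the pairs $\alpha=(a,b)$ such that $(a,b+H+1]$ lies in the window, with $b-a=h$ for (a) and $h/2\le b-a\le h$ for (b). Their number $R$ is $\Theta(w)$ for (a) and $\Theta(wL)$ for (b).

Under the distribution $Q_\alpha$, draw $q\sim\pi$. Put $q'=q$ for (a), and draw $q'\sim\pi'$ independently for (b). Then draw the labels independently, from $q$ on $(a,b]$, from $q'$ on $(b,b+H]$, and from $p$ elsewhere.

Let $M_\alpha(t)$ be the likelihood ratio of $Q_\alpha$ to the true distribution on the first $t$ labels. It is a martingale that grows by a factor at most $1/p_{\min}$ per step. In particular, $M_\alpha(t)\le n^{1/8}<R$ for $t\le b$. Let $\sigma_\alpha$ be the first time at which $M_\alpha\ge R$, and let $F_\alpha=\{\sigma_\alpha<\infty\}$.

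*First moment.* The event $\mathcal E=\{|q_{b,b+H}-p|\ge H^{-1/3}/2\}$ has $Q_\alpha$-probability $1-o(1)$ and true probability at most $Ce^{-cH^{1/3}}$. Since $Q_\alpha(\mathcal E\setminus F_\alpha)\le R\Pr(\mathcal E)=o(1)$, we get $Q_\alpha(F_\alpha)=1-o(1)$. On $F_\alpha$ we have $R\le M_\alpha(\sigma_\alpha)\le CR$. Therefore

$$c/R\le\Pr(F_\alpha)\le1/R.$$

*Second moment.* Let $\beta=(a',b')$. The events $F_\alpha$ and $F_\beta$ are independent unless $(a,b+H]$ and $(a',b'+H]$ overlap. For a given $\alpha$ this happens for $O(HL)$ pairs $\beta$. For such a pair put $\sigma=\min\{\sigma_\alpha,\sigma_\beta\}$, $b^*=\max\{b,b'\}$, and $M=\min\{M_\alpha,M_\beta\}$.

The process $M$ is a supermartingale and is at most $n^{1/8}$ before time $b^*$. Applying the maximal inequality from time $\sigma$ on, and then separating $\sigma<b^*$ from $\sigma\ge b^*$, gives

$$\Pr(F_\alpha\cap F_\beta)\le\frac1R\,E[M(\sigma);\sigma<\infty]\le\frac1R\Big(\frac{2n^{1/8}}R+E\,M(b^*)\Big).$$

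Put $\xi=\min\{h,|a-a'|+|b-b'|\}$. There are at least $\xi/2$ positions up to $b^*$ on which one of $Q_\alpha,Q_\beta$ gives class 1 probability at least $p(1)+2\eta$ and the other at most $p(1)+\eta$. For (a), take the positions between $a$ and $a'$. For (b), take the larger of the two set differences of $(a,b]$ and $(a',b']$.

By Hoeffding's inequality, counting class 1 on these positions distinguishes the two distributions with total error at most $2e^{-c\xi}$, where $c$ does not depend on $\theta$. The least possible total error is $E\,M(b^*)$. Summing over all $\beta$, we obtain

$$\sum_\beta\Pr(F_\alpha\cap F_\beta)\le\frac CR\Big(1+HL\big(e^{-ch}+n^{1/8}/R\big)\Big)=O(1/R)$$

when $\theta$ is small enough. The number of events $F_\alpha$ that occur thus has mean at least $c$ and second moment at most $C$. With probability at least $c$, one of them occurs. Take the $\alpha$ with the earliest $i=\sigma_\alpha$. This is a stopping time, so $i$ is a border with conditional probability at least $p_{\min}$.

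*The gains.* For an interval $I$ with class distribution $q_I$,

$$\Lambda_q(I)=e^{g(I)-|I|KL(q_I\|q)}\le e^{g(I)}e^{-|I||q-q_I|^2/2}.\tag{10}$$

Hence $\int\Lambda_q(I)\,d\pi\le C|I|^{-d/2}e^{g(I)}$. For (a), this gives $e^{g(a,i)}\ge cRL^{d/2}\ge cwL^{d/2}$.

For (b), write $M_\alpha(i)=M_1M_2$, where the factors belong to $(a,b]$ and $(b,i]$. We have $M_1\le CL^{-d/2}e^{g(a,b)}$. Also $M_1\le n^{1/8}$, so $e^{g(b,i)}\ge M_2\ge n^{1/4}$. With $\ell=i-b$ and $\rho=|q_{bi}-p|$, it follows that $\ell\rho^2\ge cL$. Integrating (10) against $\pi'$, separately over $|q-p|\ge\rho/2$ and its complement, gives

$$M_2\le e^{g(b,i)}\Big(\frac C{L(\ell\rho^2)^{d/2}}+e^{-\ell\rho^2/8}\Big)\le CL^{-1-d/2}e^{g(b,i)}.$$

Thus $e^{g(a,b)+g(b,i)}\ge cRL^{d+1}\ge cwL^{d+2}$. □

### 4.3. The shape of nearly optimal partitions

By (7) there is a constant $A_0$ such that whp $G_s(j)\ge rL-A_0\lambda$ for all $j\ge n/L^\gamma$. Call a partition of a prefix into $s$ intervals *rich* if its gain is at least $rL-A_0\lambda$.

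**Lemma 8.** *Fix $0<\varepsilon<1$. There are nonnegative random variables $\Phi(t)$ and $\Psi(j)$, with $\Psi(j)$ depending only on $Y_1,\dots,Y_j$, such that*

$$E\,\Phi(t)\le n^{r-1}L^{rd/2+\gamma+r\varepsilon+o(1)},\qquad E\,\Psi(j)\le j^rL^{rd/2+(r+1)\varepsilon+o(1)}$$

*uniformly in $t$ and $j$, and whp the following hold.*

(i) *Every rich partition with last cut point $t_{s-1}=t$ has gain at most $\log\Phi(t)$.*

(ii) *For all but $n/L^\gamma$ of the points $j\ge n/L^\gamma$, we have $G_s(j)\le\log\Psi(j)$.*

**Proof:** We assume (6), (7), Lemma 6, and $V_0\le2\lambda$. The last holds whp by Lemma 1.

*Anchors are far apart.* Take a rich partition, with anchors $z_u=t_{2u}$ and gap lengths $\Delta_u=z_u-z_{u-1}$. By (6), the two intervals attached to an anchor gain at most $L+C\lambda$ together. Richness then forces those attached to each of $z_1,\dots,z_r$ to gain at least $L-A_1\lambda$, for a constant $A_1$. Applying (6) to $z_1$ and Lemma 6(iii) to consecutive anchors, we get

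$$\Delta_u\ge\Delta:=n/L^{A_2}\qquad(1\le u\le r)$$

for a constant $A_2$.

Call $t$ *hot* if $Z_t\ge L-A_1\lambda$. The anchors $z_1,\dots,z_r$ are hot, and by (5) there are whp at most $L^C$ hot points. Enlarge $A_2$ so that at most $n/L^\gamma$ points lie within distance $\Delta$ of a hot point.

*Exactly one anchor is spare.* Each gap consists of two intervals. Call the longer one *major*, breaking ties arbitrarily. By Lemma 6(iv) with $A=A_2+1$, the major interval of gap $u$ gains at most

$$\log(2z_r/\Delta_u)+\varepsilon\lambda=O(\lambda).$$

If a major interval is attached to $z_u$, where $u\ge1$, the other attached interval gains at least $L-A_3\lambda$ for a constant $A_3\ge A_1$. By Lemma 6(i) its length is at most $h=L^{A_4}$ for a constant $A_4$, so it is not major. There are $r$ major intervals and $r+1$ anchors. Exactly one anchor, the *spare* one, therefore has no major interval attached.

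Enlarge $A_3$ so that all $Z_t\le L+A_3\lambda$. Enlarge $A_4$ so that, by Lemma 6(ii), a spare anchor other than $z_0$ also has an attached interval of length at most $h$.

*The bounding variables.* Let $S_t$ be the largest gain of an interval of length at most $h$ with end point $t$. For a vector $z=(z_1,\dots,z_r)$ with gaps at least $\Delta$, let $X_v(z)$ be the maximum of $g(a,z_v)+g(z_v,b)$ subject to three conditions:

- one of the two lengths is at most $h$;
- $z_v-a\le\Delta_v/2$;
- $b-z_v\le\Delta_{v+1}/2$ if $v<r$.

The variables $S_{z_1},\dots,S_{z_r}$ depend on disjoint sets of labels. This remains true when one $S_{z_v}$ is replaced by $X_v(z)$.

Write $\langle X\rangle=e^X$ if $|X-L|\le A_3\lambda$, and $\langle X\rangle=0$ otherwise. This range consists of $O(\lambda)$ unit intervals. Within it, Lemma 1 and (4) give $\Pr\{S_t\ge x\}\le C\lambda L^{d/2}e^{-x}$ and $\Pr\{X_v(z)\ge x\}\le C\lambda L\cdot L^{d+1}e^{-x}$. Hence

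$$E\langle S_t\rangle\le L^{d/2+o(1)},\qquad E\langle X_v(z)\rangle\le L^{d/2+\gamma+o(1)}.$$

Summing over vectors with gaps at least $\Delta$, define

$$\Phi(t)=\sum_{z:\,z_r=t}\ \prod_{u=1}^r\frac{2tL^\varepsilon}{\Delta_u}\ \Big(L^2\prod_{u=1}^r\langle S_{z_u}\rangle+\sum_{v=1}^r\langle X_v(z)\rangle\prod_{u\ne v}\langle S_{z_u}\rangle\Big).$$

The first product accounts for the major intervals. The term with $L^2$ covers the case in which $z_0$ is spare, and term $v$ the case in which $z_v$ is spare. This proves (i).

Some gap is at least $t/r$, and $\sum_{\Delta\le y\le n}1/y=O(\lambda)$. Therefore

$$\sum_{z:\,z_r=t}\ \prod_{u=1}^r\frac t{\Delta_u}\le C(t\lambda)^{r-1},\tag{11}$$

and the bound on $E\,\Phi(t)$ follows by independence.

For (ii), let $j\ge n/L^\gamma$ be farther than $\Delta$ from every hot point. A partition attaining $G_s(j)$ is rich, and its last interval has length $\Delta_{r+1}=j-z_r\ge\Delta$. Count this interval as major too. As before, no anchor has two major intervals, so now no anchor is spare. Thus $e^{G_s(j)}$ is at most

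$$\Psi(j)=\sum_z\ \prod_{u=1}^{r+1}\frac{2jL^\varepsilon}{\Delta_u}\ \prod_{u=1}^r\langle S_{z_u}\rangle,$$

where all $r+1$ gaps in the sum are at least $\Delta$. Since $h<\Delta$, this depends only on the first $j$ labels. Its expectation is bounded by (11) with $r+1$ gaps. □

### 4.4. The cost of an even layer

**Theorem 3.** *For entropy, every even $k\ge4$, and every $\delta>0$, whp*

$$\frac{n^2}{(\log n)^{(m+3)/2+\delta}}\le W_k\le\frac{n^2}{(\log n)^{(m+3)/2-\delta}}.$$

**Proof:** Let $\varepsilon$ be small compared with $\delta/r$. Assume the conclusions of Lemma 8 and of Lemma 7 with $A=\gamma+1$.

*Lower bound.* Let $n/2\le j\le3n/4$. Applying Lemma 7(a) to $r$ disjoint windows gives $e^{G_s(j)}\ge cn^rL^{rd/2-r\varepsilon}$. If case (A) of Lemma 3 occurs with $i\le j+T$, the partition in it is rich. Then

$$\sum_{j\le t\le j+T}\Phi(t)\ge cn^rL^{rd/2-r\varepsilon}.$$

By Markov's inequality this has probability at most $(T/n)L^{\gamma+2r\varepsilon+o(1)}$, which is $o(1)$ for $T=nL^{-\gamma-3r\varepsilon}$. Case (B) is covered by (9). As in Theorem 2, whp $W_k\ge cnT$.

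*Upper bound.* The candidates below $n/L^\gamma$ and the exceptions in Lemma 8(ii) cause at most $2n^2/L^\gamma$ evaluations. For any other $j$, let $V'_j$ be the maximum of $g(j,j+\ell)$ over $n/L^\gamma\le\ell\le n-j$, or 0 if this range is empty. Put

$$T_j=\Big\lceil nL^{-\gamma+(r+1)\varepsilon}\Big(1+\frac{\Psi(j)}{(jL^{d/2})^r}\Big)e^{V'_j}\Big\rceil.$$

Suppose that $j+2T_j\le n$. Lemma 7(a) supplies $r-1$ intervals in disjoint windows of length $\lfloor j/r\rfloor$ within $(0,j]$. Lemma 7(b) supplies two adjacent intervals in $(j+T_j,j+2T_j]$, ending at a border $i$. Together they need $2r=s-1$ cut points in $(0,i]$. Since $d+2-\gamma=d/2$,

$$e^{G_s(i)}\ge c\,(jL^{d/2-\varepsilon})^{r-1}\,T_jL^{d+2-\varepsilon}\ge cL^\varepsilon\,\Psi(j)\,e^{V'_j}\ge e^{G_s(j)+g(j,i)}.$$

So $\tau_j\le2T_j$. The same bound is trivial if $j+2T_j>n$. Since also $\tau_j\le n$,

$$\tau_j\le4nL^{-\gamma+(r+1)\varepsilon}\Big(1+\frac{\Psi(j)}{(jL^{d/2})^r}\Big)\min\{e^{V'_j},L^\gamma\}.$$

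The two random factors are independent. The lengths in $V'_j$ vary by a factor at most $L^\gamma$, so by Lemma 1 the last factor has expectation $L^{o(1)}$. The right-hand side therefore has expectation at most $nL^{-\gamma+2(r+1)\varepsilon+o(1)}$. Summing over $j$ and applying Markov's inequality completes the proof. □

Theorems 1–3 together determine the work of the whole search.

**Corollary 1.** *For entropy and any fixed maximum arity $K\ge3$, the pruned search whp makes $(1+o(1))N^2/2$ candidate evaluations. The unpruned search makes $(K-2+o(1))N^2/2$.*

## 5. Each true step reverses the parity

The law is not confined to irrelevant attributes. Fix $0=\beta_0<\beta_1<\dots<\beta_J=1$ and put $b_u=\lfloor\beta_un\rfloor$. Let the labels be independent, with distribution $p^{(u)}$ on *piece* $u$, the interval $(b_u,b_{u+1}]$. All class probabilities are positive, and neighboring pieces have different distributions. Piece $u$ is thus preceded by $u$ *steps* $b_1,\dots,b_u$. Constants may now depend on this model.

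**Theorem 4.** *Let the impurity function be entropy, and consider a piece $u\le k-3$. Whp the candidates in this piece cause at most $n(\log n)^C$ evaluations in layer $k$ if $k-u$ is odd, and at least $n^2/(\log n)^C$ if $k-u$ is even.*

**Proof:** Let $p_t$ be the distribution of $Y_t$, and redefine

$$g(a,b)=\max_q\sum_{a<t\le b}\log\frac{q(Y_t)}{p_t(Y_t)}.$$

Both (2) and (3) remain valid. Inside a piece this is the earlier gain, but across a step it may be negative. Define $U_t$, $V_t$, and $Z_t$ using only intervals contained in a single piece. Then (5) and (6) hold, and Lemma 2 holds within each piece.

Write $s-1-u=2r+1$ if $k-u$ is odd. Write $s-1-u=2r$ if it is even, in which case $r\ge1$. For $u=0$ the gain bounds are those of Section 3. We now derive them for $u\ge1$ and $b_u+L^2<i\le b_{u+1}$.

Cutting at the steps and around $r$ intervals in piece 0 gives gain at least $rL-C\lambda$. This uses $u+2r$ cut points.

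For the upper bound, call a point *free* if it is 0 or lies within $L^2$ of a step. Whp all free points have $Z_t\le C\lambda$. By the law of large numbers, whp the interval extending $\lfloor L^2\rfloor$ to each side of a step has gain at most $-cL^2$. If a partition does not cut that interval, (2) bounds its gain by $-cL^2+O(L)<0$. Hence a partition of $(0,i]$ with nonnegative gain has at most $s-1-u$ non-free cut points.

Add the steps $b_1,\dots,b_u$ as cut points, which cannot decrease the gain. Take as anchors $0$, $i$, all free cut points, and every second point in each run of non-free cut points. Every interval now has an anchor as an end point, and at most $r$ non-free cut points are anchors. Thus

$$G_s(i)\le rL+U_i+C\lambda.$$

If $k-u$ is odd, the partition in the lower bound leaves one cut point unused. The argument of Theorem 1 then gives $\tau_j\le L^Ce^{Z_j}$, provided that $j>b_u+L^2$ and $j+L^Ce^{Z_j}\le b_{u+1}$. By (5), the second condition fails with probability at most $L^{O(1)}/(b_{u+1}-j+1)$. Charging $n$ evaluations whenever a condition fails gives a bound with expectation $nL^{O(1)}$, and Markov's inequality applies.

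If $k-u$ is even, take $j$ in the middle third of the piece and apply Lemma 3 with $i\le j+T$, where $T=o(n)$. If the last cut point is non-free, make it an anchor. The other non-free cut points, at most $2r-1$ in number, need at most $r-1$ anchors. We obtain the same necessary conditions as in Theorem 2: $Z_t\ge L-C\lambda$ for some $t\in[j,j+T]$ in case (A), and $U_a+U_j\ge L-C\lambda$ in case (B). Their probabilities are bounded as there.

The last cut point can be free only in case (B). There are $O(L^2)$ free points, so by Lemma 4 the expected number of candidates tied with one is $O(\sqrt nL^4)=o(n)$. Whp, therefore, all but $o(n)$ of the candidates considered have lifetime at least $n/L^C$. □

## 6. Conclusions and further work

The dynamic pruning test of Elomaa and Rousu needs no structure in the data to be effective. On pure noise it makes every second layer nearly linear and leaves the others nearly quadratic. For entropy the cost of the even layers is $n^2/(\log n)^{(m+3)/2+o(1)}$ from arity four on, and the layer for binary splits dominates the search. On such data, stronger and more expensive pruning rules are needed only in the even layers, and most of all in layer two.

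The results are asymptotic, assume distinct attribute values, and keep the arity fixed. We have run no experiments and do not claim that the law accounts for the savings observed on benchmark domains. Recording the evaluations separately for each layer would show at what sample sizes it becomes visible.

We have not determined the power of the logarithm in the odd layers, nor in the even layers for the Gini index. It is also open how fast $k$ may grow with $n$ before the difference between odd and even layers disappears.
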